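# Losing and regaining FDR control in conditionalized testing of interval hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditionalization discards the $p$-values above a threshold $\lambda$, rescales the others, and passes them to a multiple testing procedure. For independent $p$-values it preserves the false discovery rate (FDR) control of the Benjamini–Hochberg procedure. We ask whether it also preserves that procedure's guarantee under positive dependence. It does not, and we determine the loss exactly. For every $\lambda<1$ and every level $\alpha\le 1/e$, the worst-case FDR under positive regression dependence is $\alpha\{\log(1/\alpha)+e-1\}$. For one-sided normal tests with positive correlations, control fails at every level, and the worst case is $\alpha\log(1/\alpha)+O(\alpha)$. Thus no constant reduction of the level restores control at all levels. Control is restored by halving the level and rounding the number of retained $p$-values up to a power of two. This costs at most a factor 4, which is optimal among nondecreasing corrections of that number, even in the normal model.

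## 1. Introduction

Tests of interval hypotheses often produce *inflated* $p$-values, which are stochastically larger than uniform because the parameter lies inside the null interval. A multiple testing procedure (MTP) then pays for many hypotheses that have almost no chance of being rejected. Ellis, Pecanka and Goeman (2020) and Zhao, Small and Su (2019) proposed *conditionalization* as a remedy. One fixes $\lambda$, retains the $p$-values with $p_i\le\lambda$, and applies the MTP to the retained values $p_i/\lambda$. Both papers prove validity for independent $p$-values under a mild condition on the null distributions. Tian and Ramdas (2019) carried the idea over to online testing.

Many applications involve dependence, for example when organizations are compared with a common estimated benchmark. The dependence results of Ellis et al. and Zhao et al. concern the Bonferroni procedure, and Ellis et al. conjecture that its conditionalized version is valid for positively correlated normal statistics. In large problems, however, the usual choice is the Benjamini–Hochberg (1995) procedure (BH), partly because it controls the FDR under positive dependence (Benjamini and Yekutieli, 2001). To our knowledge it has not been asked how much of this guarantee survives conditionalization.

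One might expect all of it to survive. Under positive dependence a small null $p$-value comes with many retained $p$-values, and hence with stricter critical values. But stricter critical values also remove true discoveries, and this can increase the proportion of false ones.

In this paper we show that the second effect can dominate, and we find the exact worst-case FDR of the *conditionalized BH procedure* (CBH). At the nominal level $0.05$ it is $0.236$. Up to a term of order $\alpha$, the worst case is already reached by one-sided tests of positively correlated normal means, where ordinary BH is valid. The recently discovered normal counterexamples to ordinary BH require two-sided tests or negative correlations (Dobriban, 2026; Lei, 2026; Lyu and Wang, 2026). The lower bounds of Lei (2026) have order $\alpha\sqrt{\log(1/\alpha)}$, whereas ours have order $\alpha\log(1/\alpha)$.

We first treat positive regression dependence and then the normal model. After that we give a simple modification of the CBH that controls the FDR, and show that its cost is optimal within a natural class.

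## 2. Definition of conditionalized step-up tests

Fix $\lambda,\alpha\in(0,1)$. Let $\boldsymbol p=(p_1,\dots,p_m)$ be the $p$-values and $\mathcal T$ the index set of true hypotheses. Write
$$N(t)=\#\{i:p_i\le t\},\qquad V(t)=\#\{i\in\mathcal T:p_i\le t\},\qquad R=N(\lambda),\qquad R_0=V(\lambda).$$

A *divisor* is a nondecreasing function $d$ on the positive integers with $d(r)\ge r$. The step-up test with divisor $d$ rejects nothing if $R=0$. Otherwise it computes
$$K=\max\Big\{k\in\{0,\dots,R\}:N\Big(\frac{\lambda\alpha k}{d(R)}\Big)\ge k\Big\},\qquad \tau=\frac{\lambda\alpha K}{d(R)},$$
and rejects the $K=N(\tau)$ hypotheses with $p_i\le\tau$. Equivalently,
$$\tau=\max\{t\in[0,\lambda]:\ \lambda\alpha N(t)\ge t\,d(R)\}.\tag{1}$$
The false discovery proportion is $\mathrm{FDP}=V(\tau)/(K\vee1)$, and the FDR is its expectation.

The CBH is the case $d(r)=r$. We denote its FDR at level $\beta$ by $\mathrm{FDR}(\beta)$. All proofs are in the Appendix.

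## 3. FDR of the CBH under positive regression dependence

We combine the standard assumption for conditionalization with the standard assumption for BH.

**Definition 1.** A $p$-value $p_i$ is *supra-uniform* if $P(p_i\le t)/t$ is nondecreasing on $(0,1]$. The vector $\boldsymbol p$ is *positively regression dependent on the subset $\mathcal T$* (PRDS) if $P(\boldsymbol p\in A\mid p_i\le t)$ is nondecreasing in $t$ for every $i\in\mathcal T$ and every increasing Borel set $A$. We write $\mathcal C$ for the class of PRDS models, of any dimension, in which all null $p$-values are supra-uniform.

The first condition is equivalent to the definition of Ellis et al. The second is implied by the original definition of Benjamini and Yekutieli, which conditions on $p_i=t$ (see Blanchard and Roquain, 2008). Our upper bounds need only the weaker version, while all our examples satisfy the stronger one.

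**Theorem 1.** *For every $\lambda\in(0,1)$,*
$$\sup_{\mathcal C}\mathrm{FDR}(\alpha)=\begin{cases}\alpha\{\log(1/\alpha)+e-1\},&\alpha\le1/e,\\ 1,&\alpha\ge 1/e.\end{cases}$$
*Over the models in $\mathcal C$ in which all hypotheses are true, the supremum is $\min(1,e\alpha)$.*

The answer does not depend on $\lambda$, although at $\lambda=1$ the CBH is ordinary BH and has FDR at most $\alpha$. Nor does the failure require inflation: the proof shows that with exactly uniform null $p$-values the suprema are still at least $1-\lambda$ times the stated values.

The upper bound rests on the fact that the CBH is valid on average over levels.

**Proposition 1.** *For every model in $\mathcal C$ and every $a\in(0,1]$,*
$$\frac1a\int_0^a\frac{\mathrm{FDR}(\beta)}{\beta}\,d\beta\le1.$$

Following Su (2018), we bound the FDP by a function of the Simes statistic of the true hypotheses. Su obtained the bound $\alpha\{\log(1/\alpha)+1\}$ for ordinary BH when the false hypotheses are arbitrary, using the validity of the Simes test. After conditionalization that test is no longer valid, and Proposition 1 takes its place.

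The lower bound comes from a monotone latent variable model. In this model the retained count $R$ steers the threshold $\tau$ to the point where the proportion of true hypotheses is largest.

## 4. FDR of the CBH for positively correlated normal statistics

Let $(Z_1,\dots,Z_m)'\sim N(\mu,\Sigma)$, where $\Sigma$ is a correlation matrix with nonnegative entries. We test $H_i:\mu_i\le0$ with $p_i=1-\Phi(Z_i)$. This is the setting of the Bonferroni conjecture of Ellis et al. The model is PRDS (Benjamini and Yekutieli, 2001), and its null $p$-values have nondecreasing densities, so it belongs to $\mathcal C$. For fixed $\lambda$, let $W(\alpha)$ be the supremum of $\mathrm{FDR}(\alpha)$ over $m$, $\mu$ and $\Sigma$.

**Theorem 2.** *Let $\lambda,\alpha\in(0,1)$.*

*(i) We have $W(\alpha)>\alpha$. More precisely, for every $a\in(0,1/\alpha)$,*
$$W(\alpha)\ge\alpha e^{-\alpha a}\Big(1+\frac{\log\{1+(1-\alpha)a\}}{1-\alpha}\Big).\tag{2}$$

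*(ii) We have*
$$\alpha\{\log(1/\alpha)-7\}\le W(\alpha)\le\alpha\{\log(1/\alpha)+e-1\}.$$

*The supremum is unchanged if $\Sigma$ is required to be nonsingular with strictly positive entries.*

The examples contain three kinds of hypotheses: true hypotheses on the boundary, true hypotheses deep inside the null interval, and weak signals. The counting function of the signals runs almost along the rejection line in (1), so a small change in $R$ moves $\tau$ a long way.

Each boundary statistic is strongly correlated with a group of deep ones. As it becomes significant, their $p$-values cross $\lambda$ and raise $R$. This removes the true discoveries with larger $p$-values but keeps the false discovery. A boundary statistic at position $x$, on a suitable scale, then produces an FDP of about $1/(1+x)$. Such positions occur at rate $\alpha$, and integration over $x$ gives the logarithm.

## 5. FDR control by rounding the number of retained $p$-values

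By Theorem 2, no divisor $d(r)=cr$ controls the FDR at all levels. The examples exploit the response of the procedure to small changes in $R$. This suggests a divisor that changes only occasionally. Define
$$d_2(r)=2\cdot2^{\lceil\log_2r\rceil},\qquad\text{so that}\quad 2r\le d_2(r)<4r.$$

**Theorem 3.** *Let $\lambda\in(0,1)$.*

*(i) The step-up test with divisor $d_2$ has FDR at most $\alpha$ for every $\alpha\in(0,1)$ and every model in $\mathcal C$.*

*(ii) Let $d$ be a divisor with $d(r)\le cr$ for all $r$, where $c<4$. For every sufficiently small $\alpha$, the step-up test with divisor $d$ has FDR greater than $\alpha$ in some normal model with positive correlations.*

The rounded test always rejects everything that the CBH rejects at level $\alpha/4$. Yet by Theorem 1, the CBH at level $\alpha/4$ can have FDR above $\alpha$ whenever $\alpha\le0.4$. Here the more liberal of the two procedures is the valid one.

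The constant 4 arises as it does for doubling strategies in online bidding (Chrobak et al., 2008). Part (ii) concerns deterministic divisors only. For instance, Proposition 1 shows that the CBH is also valid at the random level $\alpha e^{-U}$, with $U$ an independent standard uniform variable.

## 6. Numerical illustration

The table is computed from the formulas above. The normal lower bounds use (2) with $a=25$, $6$ and $3$. The last column gives the largest fixed level at which the CBH has FDR at most $\alpha$ throughout $\mathcal C$.

| $\alpha$ | Worst case in $\mathcal C$ | Normal lower bound | Largest safe fixed level |
|---|---|---|---|
| 0.01 | 0.063 | 0.033 | 0.00118 |
| 0.05 | 0.236 | 0.111 | 0.00757 |
| 0.10 | 0.402 | 0.181 | 0.0173 |

In the item covariance example of Ellis et al., $m=3003$, $\lambda=0.5$ and $R=280$. The critical values are $k\alpha/3003$ for BH, $k\alpha/560$ for the CBH, and $k\alpha/2048$ for the rounded test. At $\alpha=0.05$, the CBH at its safe fixed level would use about $k\alpha/3700$. For counts like these, rounding keeps part of the gain over BH, while lowering the level loses all of it. We use only the counts here and do not claim that these data are PRDS.

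## 7. Discussion

Conditionalization and positive dependence are each compatible with FDR control by BH, but their combination is not. The inflation factor is at most $\log(1/\alpha)+e-1$, whatever the number of hypotheses. For $\alpha\le1/e$ this bound is sharp, and normal models attain it up to an additive constant.

Our examples are large and are tuned to the level. Proposition 1 shows that some tuning is unavoidable. In particular, if $\mathrm{FDR}(\beta)$ is nondecreasing in $\beta$ and $\alpha\le 1/e$, then $\mathrm{FDR}(\alpha)\le\int_\alpha^{e\alpha}\mathrm{FDR}(\beta)\,d\beta/\beta\le e\alpha$. We therefore make no claim about the typical size of the error in applications. When a guarantee is needed, the rounded test provides one.

We have not determined the $O(\alpha)$ term in the normal model, or whether the CBH is valid in that model when all hypotheses are true. Theorem 3 also leaves room for corrections that depend on $\alpha$, or on more of the data than $R$.

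## Appendix A. Proofs

We write $x_+=\max(x,0)$, $\bar\Phi=1-\Phi$ and $E[X;A]=E[X\mathbf 1_A]$. Ratios with numerator $R_0$ are zero when $R_0=0$.

### A.1 Averaging and rounding

Let $\mathrm{FDP}[q]$ be the FDP of the step-up test with critical values $\lambda qk$, applied to the retained $p$-values. The next lemma is the telescoping argument of Benjamini and Yekutieli (2001), restricted to an increasing event.

**Lemma 1.** *For every model in $\mathcal C$ and all $q,r>0$ with $qr\le1$,*
$$E\big[\mathrm{FDP}[q];R\le r\big]\le q\,E[R_0;R\le r].$$

*Proof.* Both sides vanish if $r<1$, so let $n=\lfloor r\rfloor\ge1$. Put $K'=\max\{0\le k\le n:N(\lambda qk)\ge k\}$. On $\{R\le r\}$ this is the number of rejections. The events $A_k=\{K'\le k,\ R\le r\}$ are increasing in $\boldsymbol p$.

Fix $i\in\mathcal T$. For an increasing event $A$, the function
$$t\mapsto \frac{P(A,\ p_i\le t)}t=P(A\mid p_i\le t)\,\frac{P(p_i\le t)}t$$
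is nondecreasing by Definition 1. Hence $g_k(A)=P(A,\ p_i\le\lambda qk)/(qk)$ is nondecreasing in $k$, and $g_n(A)\le P(A,\ p_i\le\lambda)$. The contribution of $i$ to the left side is therefore
$$\sum_{k=1}^n\frac{P(A_k\setminus A_{k-1},\ p_i\le\lambda qk)}k=q\sum_{k=1}^n\{g_k(A_k)-g_k(A_{k-1})\}\le q\,g_n(A_n)\le qP(R\le r,\ p_i\le\lambda).$$
Sum over $i\in\mathcal T$. ∎

*Proof of Proposition 1.* On $\{R\ge1\}$ the CBH at level $\beta$ has false discovery proportion $\mathrm{FDP}[\beta/R]$. Substitute $\beta=aR/r$ inside the expectation and apply Lemma 1:
$$\int_0^a\mathrm{FDR}(\beta)\frac{d\beta}\beta=\int_0^\infty E\big[\mathrm{FDP}[a/r];R\le r\big]\frac{dr}r\le a\int_0^\infty E[R_0;R\le r]\frac{dr}{r^2}=aE\frac{R_0}R\le a.\qquad∎$$

*Proof of Theorem 3(i).* On $\{2^{l-1}<R\le2^l\}$ the false discovery proportion is $\mathrm{FDP}[\alpha2^{-l-1}]$. By Lemma 1 the FDR is at most
$$\sum_{l\ge0}\alpha2^{-l-1}E[R_0;R\le2^l]=\alpha E\big[R_0\,2^{-\lceil\log_2R\rceil};R\ge1\big]\le\alpha.\qquad∎$$

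### A.2 Upper bound in Theorem 1

We may assume $\alpha\le1/e$. Define
$$Y=\max_{0<t\le\lambda}\frac{\lambda V(t)}{tR_0}\ge1,$$
with $Y=1$ if $R_0=0$, and put $X=\log Y$. The CBH at level $\beta<1$, applied to the true hypotheses alone, makes a rejection exactly when $Y\ge1/\beta$. This smaller model belongs to $\mathcal C$. Proposition 1 with $a=e^{-s}$ therefore gives
$$E(X-s)_+\le e^{-s}\qquad(s\ge0).\tag{3}$$
Put $b=\log(1/\alpha)-1\ge0$. If all hypotheses are true, then
$$\mathrm{FDR}(\alpha)=P(X\ge b+1)\le E(X-b)_+\le e\alpha.$$

In general, when $K\ge1$ we have $\mathrm{FDP}=\lambda\alpha V(\tau)/(\tau R)\le\alpha Y$. Thus $\mathrm{FDP}\le\min(1,\alpha e^X)$. Consider
$$\psi(x)=\alpha+\alpha x+\alpha\int_0^be^s(x-s)_+\,ds+(1-2/e)(x-b)_+.$$
On $[0,b]$ it equals $\alpha e^x$. On $[b,\infty)$ it is the line through $(b,1/e)$ and $(b+1,1)$, two points on the graph of $\alpha e^x$. By convexity, $\psi(x)\ge\min(1,\alpha e^x)$ for all $x\ge0$. Now (3) yields
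$$\mathrm{FDR}(\alpha)\le E\psi(X)\le2\alpha+\alpha b+(e-2)\alpha=\alpha\{\log(1/\alpha)+e-1\}.\qquad∎$$

### A.3 Lower bound in Theorem 1

Fix $b$ with $(\log(1/\alpha)-1)_+<b<\log(1/\alpha)$. Fix $L>0$, $\pi\in(0,\lambda]$, and $\eta\in(0,b/2)$ so small that
$$\alpha e^{b+1}>1+\eta(b+1).\tag{4}$$

**Step 1: the latent variable.** Let $Q$ be the law of $\omega=(u,y)$, where $u$ is uniform on $[-1,L]$ and $y$ is, independently, the minimum of $b$ and a standard exponential variable. Order $[-1,L]\times[0,b]$ coordinatewise. Put $w=\max(1,e^u)$, and let $\kappa(y)=\eta(y-\eta)_+$ for $y<b$ and $\kappa(b)=\eta(b+1)$. For $s\ge0$ define
$$g_\omega(s)=\begin{cases}w\,\big[e^s\mathbf 1\{s<y\}+\kappa(y)\mathbf 1\{s<\eta\}\big],&s<b,\\ \max(e^{u+b},e^s)\,\mathbf 1\{y=b,\ s<u+b+1\},&s\ge b,\end{cases}$$
$$h_\omega(s)=w\Big(\frac{1+\eta s}\alpha-e^s\Big)\mathbf 1\{\eta\le s<b\}.$$
Both functions are nonnegative, nondecreasing in $\omega$, and bounded by a common constant $H$.

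We claim that for every decreasing Borel set $B$,
$$\nu_B(s)=\int_Bg_\omega(s)\,Q(d\omega)\quad\text{is nonincreasing in }s.\tag{5}$$
The term containing $\kappa$ is nonincreasing in $s$, so we omit it.

First let $s<b$ and fix $u$. The section $B_u$ is an initial interval of $[0,b]$. If it contains $b$, then $e^sP(y>s,\ y\in B_u)=1$. Otherwise this quantity is $(1-e^{s-a})_+$, where $a$ is the right endpoint of $B_u$. This proves (5) on $[0,b)$. If $\{u:(u,b)\in B\}$ has right endpoint $k$ (take $k=-1$ if it is empty), it also shows that $(L+1)\nu_B(b-)=\int_{-1}^kw\,du$.

For $s=b+v$ with $v\ge0$, use $P(y=b)=e^{-b}$ to get
$$(L+1)\nu_B(b+v)=\int_{-1}^k\max(e^u,e^v)\mathbf 1\{u>v-1\}\,du=\begin{cases}e^k,&v\le k,\\ e^v(k+1-v)_+,&v\ge k.\end{cases}$$
This is nonincreasing in $v$ and equals $\int_{-1}^kw\,du$ at $v=0$. Hence (5) holds. We write $\nu$ for $\nu_B$ when $B$ is the whole rectangle.

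**Step 2: the $p$-values.** Add a largest latent state $\top$. The latent state equals $\top$ with probability $\pi$ and is otherwise drawn from $Q$. There are $n$ true and $n$ false hypotheses, with $p$-values that are independent given the latent state.

Put $\delta=\pi/(2H)$, fix $\varepsilon>0$, and write $s=\varepsilon\log(1/x)$ for $x\in(0,1)$. The conditional density of $p_i/\lambda$ at $x$ is

- $\delta g_\omega(s)$ for a true hypothesis in state $\omega\ne\top$;
- $\delta h_\omega(s)$ for a false hypothesis in state $\omega\ne\top$;
- $1-(1-\pi)\delta\nu(s)/\pi$ for every hypothesis in state $\top$.

In each case the remaining mass of $p_i$ is uniform on $(\lambda,1)$. The first two densities are at most $1/2$ and the third lies in $[1/2,1]$. Thus each $p_i$ is stochastically nonincreasing in the latent state.

A null $p$-value has marginal density $\pi/\lambda$ on $(0,\lambda)$ and $(1-\pi)/(1-\lambda)$ on $(\lambda,1)$. It is therefore supra-uniform, and it is uniform if $\pi=\lambda$.

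To check PRDS, let $i\in\mathcal T$ and let $B$ be a decreasing set of latent states. If $\top\in B$, then $B$ is the whole space. Otherwise, for $t=\lambda x<\lambda$,
$$P(\omega\in B\mid p_i=t)=(1-\pi)\delta\nu_B(s)/\pi\le Q(B)/2,$$
and this is nondecreasing in $t$ by (5). For $t>\lambda$ the conditional probability is constant and at least $(1-\delta H)Q(B)\ge Q(B)/2$. So the latent state is stochastically nonincreasing in $p_i$.

For an increasing set $A$, the probability $P(\boldsymbol p\in A\mid p_i=t,\omega)$ is nondecreasing in $t$ and nonincreasing in $\omega$. Integrating over $\omega$ shows that $P(\boldsymbol p\in A\mid p_i=t)$ is nondecreasing in $t$. The model belongs to $\mathcal C$.

**Step 3: the first crossing.** Condition on $\omega\ne\top$ and drop the subscript. Put $f=g+h$ and $\ell=f(0)/\alpha=w\{1+\kappa(y)\}/\alpha$. On $[0,\eta)$ we have $f\le w\{e^\eta+\kappa(y)\}<\ell$. On $[\eta,y)$ we have $f(s)=w(1+\eta s)/\alpha$. We use two cases.

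(a) If $2\eta<y<b$, then $f$ first reaches $\ell$ at $s^*=y-\eta$, and
$$g(s^*)/f(s^*)\ge\alpha e^{y-\eta}/(1+\eta b).$$

(b) If $y=b$ and $u>0$, then $\sup_{s<b}f(s)<\ell$. Moreover $e^{u+b}<\ell<e^{u+b+1}$, by the choice of $b$ and by (4). So $f$ first reaches $\ell$ at $s^*=\log\ell$, and $g(s^*)/f(s^*)=1$.

In both cases $f$ and $g$ are continuous near $s^*$, $f$ is strictly increasing there, and $\sup_{s\le s'}f(s)<\ell$ for every $s'<s^*$.

**Step 4: passage to the limit.** Let $f^\varepsilon(s)=\int_0^\infty f(s+\varepsilon v)e^{-v}dv$, and define $g^\varepsilon$ in the same way. By the Glivenko–Cantelli theorem, almost surely and uniformly in $x$,
$$N(\lambda x)/n\to\delta xf^\varepsilon(s),\qquad V(\lambda x)/n\to\delta xg^\varepsilon(s),\qquad R/n\to\delta f^\varepsilon(0).$$
Fix a small $\zeta>0$. For all sufficiently small $\varepsilon$, Step 3 gives
$$\sup_{s\le s^*-\zeta}f^\varepsilon(s)<f^\varepsilon(0)/\alpha<f^\varepsilon(s^*+\zeta).$$
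By (1), $\varepsilon\log(\lambda/\tau)$ then lies in $[s^*-\zeta,s^*+\zeta]$ for all large $n$. On this interval $g^\varepsilon/f^\varepsilon\to g/f$ uniformly as $\varepsilon\to0$. Since $\zeta$ is arbitrary,
$$\liminf_{\varepsilon\to0}\liminf_{n\to\infty}E[\mathrm{FDP}\mid\omega]\ge g(s^*)/f(s^*).$$
Integrating over cases (a) and (b) with Fatou's lemma gives
$$\sup_{\mathcal C}\mathrm{FDR}(\alpha)\ge(1-\pi)\Big\{\frac{\alpha e^{-\eta}(b-2\eta)}{1+\eta b}+\frac{Le^{-b}}{L+1}\Big\}.$$
Let $\eta,\pi\to0$ and $L\to\infty$ to obtain $\alpha b+e^{-b}$. As $b\downarrow(\log(1/\alpha)-1)_+$, this tends to the value in Theorem 1.

For the second assertion, omit the false hypotheses, so that $f=g$. Case (b) still applies and gives $e^{-b}\to\min(1,e\alpha)$. Keeping $\pi=\lambda$ instead of letting $\pi\to0$ proves the statement about uniform null $p$-values in Section 3. ∎

### A.4 Normal case

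Let $\Pi(x)$ be a Poisson counting process of rate $\alpha$, with points $x_1<x_2<\cdots$. Call $C$ a *staircase* if it is a finite sum $C(x)=\sum_lc_l\mathbf 1\{x\le a_l\}$ with $a_l,c_l>0$. Put
$$S=1+\sum_jC(x_j).$$

**Lemma 2.** *Let $d$ be a divisor. Suppose that, along a sequence $M\to\infty$, $d(\lceil Mr\rceil)/M\to D(r)$ at every continuity point of a finite nondecreasing function $D$ on $(0,\infty)$. Let $C$ be a staircase, $\theta>0$ and $\gamma\in(0,1)$. Define*
$$\Psi=\sup_{x>0}\Big(1-\frac{\theta x^{-\gamma}}{D(S)}\Big)_+\mathbf 1\big\{\Pi(x)+\theta x^{1-\gamma}>xD(S)\big\}$$
*if $D$ is continuous at $S$, and $\Psi=0$ otherwise. Then the supremum of the FDR of the step-up test with divisor $d$, over the normal models of Section 4, is at least $E\Psi$.*

*Proof.* Put $n=\lfloor\sqrt M\rfloor$ and $J=\lfloor M/(\lambda n)\rfloor$, so that $n,J\to\infty$ and $\lambda nJ/M\to1$. Write $z(t)=\Phi^{-1}(1-t)$, $z_n=z(\alpha/n)$ and $G(t)=\bar\Phi(z(t)-\gamma z_n)$. Let $X_1,\dots,X_n$ be independent standard normal variables. The test statistics are:

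- $J$ copies of each $X_j$;
- $\lfloor c_lM\rfloor$ copies of $X_j-z(\alpha a_l/n)+z(\lambda)$, for each $j$ and $l$;
- $n_1=\lceil\theta J/G(\alpha/n)\rceil$ further independent $N(\gamma z_n,1)$ variables.

All variances are 1 and all correlations are 0 or 1. For large $M$ the first two groups correspond to true hypotheses. The third corresponds to false hypotheses, whose $p$-values have the concave distribution function $G$.

As $v\to\infty$, we have $\bar\Phi(v-\Delta/v)/\bar\Phi(v)\to e^\Delta$ locally uniformly in $\Delta$. Hence $z(\alpha x/n)=z_n-\{\log x+o(1)\}/z_n$, and
$$n_1G(\alpha x/n)/J\to\theta x^{1-\gamma}\qquad(x>0).\tag{6}$$
Also $nG(\alpha/n)=\alpha\bar\Phi((1-\gamma)z_n)/\bar\Phi(z_n)\to\infty$, so $n_1/M\to0$.

Let $\Pi_n(x)=\#\{j:\bar\Phi(X_j)\le\alpha x/n\}$. Its finite-dimensional distributions converge to those of $\Pi$. A statistic in the second group is retained exactly when $\bar\Phi(X_j)\le\alpha a_l/n$. Therefore
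$$R/M=1+\sum_lc_l\Pi_n(a_l)+o_P(1),$$
which converges in distribution to $S$, jointly with $\Pi_n$.

Fix a finite set $F\subset(0,\infty)$ and put $t_*=\alpha\min F/n$. Let $N_1(t)$ count the $p$-values of false hypotheses that are at most $t$. The ratio $N_1(t)/\{n_1G(t)\}$ is a reverse martingale with mean one, and its variance at $t_*$ is at most $1/\{n_1G(t_*)\}\to0$. By Doob's inequality,
$$\rho_M=\sup_{t\ge t_*}\Big|\frac{N_1(t)}{n_1G(t)}-1\Big|\to0\quad\text{in probability}.$$

Put $D_M=d(R)/(\lambda nJ)$. Suppose that $x\in F$ satisfies
$$\Pi_n(x)+(1-\rho_M)\,n_1G(\alpha x/n)/J\ge xD_M.\tag{7}$$
Then (1) gives $\tau\ge\alpha x/n$. Since $G(t)/t$ is nonincreasing,
$$1-\mathrm{FDP}=\frac{\lambda\alpha N_1(\tau)}{\tau\,d(R)}\le(1+\rho_M)\frac{n_1G(\alpha x/n)}{JxD_M}.\tag{8}$$

By the Skorokhod representation we may assume that $(\Pi_n(x))_{x\in F}$, $R/M$ and $\rho_M$ converge almost surely. Monotonicity of $d$ gives $D_M\to D(S)$ whenever $D$ is continuous at $S$. By (6), the strict inequality in the definition of $\Psi$ then implies (7) for large $M$. Now (6), (8) and Fatou's lemma prove the bound with the supremum in $\Psi$ restricted to $F$. Let $F$ increase to the positive rationals, which suffice because $\Pi$ is right-continuous. ∎

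For fixed $m$, the FDP is continuous in $\boldsymbol p$ unless some $p_i$ equals $\lambda$ or one of the finitely many possible critical values. This event has probability zero, so the FDR is continuous in $\Sigma$. We may therefore replace $\Sigma$ by $(1-\epsilon)\Sigma+\frac\epsilon2(I+\mathbf 1\mathbf 1')$ and let $\epsilon\to0$. For every divisor, the supremum is thus unchanged if $\Sigma$ must be nonsingular with strictly positive entries.

*Proof of Theorem 2.* Apply Lemma 2 with $D(r)=r$ and let $\gamma\to0$. With $Y_\Pi=\sup_x\Pi(x)/x$, Fatou's lemma gives
$$W(\alpha)\ge E\big[(1-\theta/S)_+;\ Y_\Pi+\theta>S\big].\tag{9}$$
Approximation from below by staircases, and Fatou's lemma again, extend (9) to every nonincreasing $C:(0,\infty)\to[0,\infty)$ that vanishes for large $x$.

(i) Take $\theta=1-\alpha$ and $C(x)=(1-\epsilon)(1/x-\alpha)\mathbf 1\{x\le a\}$.

If $\Pi(a)=0$, then $S=1$. Moreover $Y_\Pi>\alpha$ almost surely, because the centered random walk $\Pi(k)-\alpha k$ takes positive values. This case contributes $\alpha e^{-\alpha a}$ to (9).

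If $\Pi(a)=1$, then $Y_\Pi+\theta\ge1/x_1+1-\alpha>S$. As $\epsilon\to0$, the integrand tends to $1/\{1+(1-\alpha)x_1\}$. Consequently
$$W(\alpha)\ge\alpha e^{-\alpha a}+\alpha e^{-\alpha a}\int_0^a\frac{dx}{1+(1-\alpha)x},$$
which is (2). At $a=0$ the right side equals $\alpha$ and has derivative $\alpha(1-\alpha)>0$. So $W(\alpha)>\alpha$.

(ii) The upper bound follows from Theorem 1; for $\alpha>1/e$ it exceeds 1. For the lower bound take $\theta=1$ and $C(x)=(1-\sqrt{\alpha x})_+/x$. The points $u_j=\alpha x_j$ form a Poisson process of rate one. Condition on $u_1=u<1$. Since $Y_\Pi\ge\alpha/u=C(x_1)+\alpha/\sqrt u$, we have $Y_\Pi+1>S$ whenever
$$\sum_{j\ge2}u_j^{-1}\mathbf 1\{u_j\le1\}<u^{-1/2}.$$
The sum has conditional mean $\log(1/u)$. By Markov's inequality the event has conditional probability at least $1-\sqrt u\log(1/u)$. Also
$$1-\frac1S\ge\frac{C(x_1)}{1+C(x_1)}\ge\frac{\alpha(1-\sqrt u)}{\alpha+u}.$$
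Hence
$$\begin{aligned}W(\alpha)&\ge\int_0^1\frac\alpha{\alpha+u}\,e^{-u}(1-\sqrt u)\{1-\sqrt u\log(1/u)\}\,du\\ &\ge\int_0^1\frac{\alpha\,du}{\alpha+u}-\alpha\int_0^1\frac{u+\sqrt u+\sqrt u\log(1/u)}u\,du\ \ge\ \alpha\log(1/\alpha)-7\alpha.\qquad∎\end{aligned}$$

### A.5 Optimality of the factor 4

*Proof of Theorem 3(ii).* By Helly's selection theorem there is a function $D$ as in Lemma 2, and it satisfies $r\le D(r)\le cr$. We claim that $D$ has continuity points $r_0<\dots<r_k$ such that
$$D(r_0)<\dots<D(r_k)\qquad\text{and}\qquad r_0\sum_{l=0}^k\frac1{D(r_l)}>1.\tag{10}$$

Suppose not. Then $D$ takes at most $cu$ distinct values at its continuity points in $[1,u]$, for every $u$. So on $(1,\infty)$ it is a step function, with values $\Delta_1<\Delta_2<\cdots$ on intervals $(u_{l-1},u_l)$. There are infinitely many steps because $D(r)\ge r$.

Put $T_l=\sum_{j\ge l}1/\Delta_j$. The failure of (10) gives $T_l\le1/u_l$, while $D(r)\le cr$ gives $\Delta_{l+1}\le cu_l$. Thus $T_{l+1}-T_{l+2}\ge T_l/c$. The ratios $v_l=T_{l+1}/T_l\in(0,1)$ therefore satisfy $v_l(1-v_{l+1})\ge1/c$. By the inequality of arithmetic and geometric means,
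$$v_l-v_{l+1}\ge2/\sqrt c-1>0\qquad\text{for all }l.$$
This is impossible for a positive sequence, so (10) holds.

Replacing $M$ by $r_0M$, we may assume $r_0=1$. Write $D_l=D(r_l)$, so that $\sum_l1/D_l>1$. Let $t_l$ be the solution of
$$1/t+\theta t^{-\gamma}=D_l.$$
Then $t_0>\dots>t_k$, and we put $t_{k+1}=0$. Use the staircase $C(x)=\sum_{l=1}^k(r_l-r_{l-1})\mathbf 1\{x\le t_l\}$.

If $\Pi(t_0)=1$ and $x_1\in(t_{l+1},t_l)$, then $S=r_l$. Every $x\in(x_1,t_l)$ satisfies $\Pi(x)+\theta x^{1-\gamma}>xD_l$, so $\Psi\ge1-\theta t_l^{-\gamma}/D_l=1/(t_lD_l)$. This event has probability $\alpha e^{-\alpha t_0}(t_l-t_{l+1})$. By Lemma 2, the worst-case FDR is at least
$$\alpha e^{-\alpha t_0}\sum_{l=0}^k\frac{1-t_{l+1}/t_l}{D_l}.$$
For $l<k$ we have $t_{l+1}/t_l\to(D_l/D_{l+1})^{1/\gamma}$ as $\theta\to\infty$. Choose $\gamma$ small and then $\theta$ large, so that the sum exceeds 1. These choices do not depend on $\alpha$, so the bound exceeds $\alpha$ for all sufficiently small $\alpha$. ∎
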